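# A Threshold for Finite-Payoff Equilibria in a Dynkin Game with Private Information and Concave Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dynkin game of Gaitsgori and Groenewald with $n$ players. Each player watches a private Brownian motion, and the first to stop is paid a function $f$ of his position. We assume that $f(y)$ has the sign of $y$, and that $f$ is continuous and concave on $[0,\infty)$. Call an equilibrium *proper* if its payoffs are finite and nobody stops at time zero.

We identify a critical value $\gamma_n$ for the elasticity $yf'(y)/f(y)$. If the elasticity is eventually at most $\gamma_n$, as it is for bounded rewards, then a symmetric proper equilibrium in pure strategies exists from every common negative starting point. If $f$ is also unbounded above, there is a continuum of them from every common starting point.

Conversely, let $f$ be differentiable and either strictly concave or linear on $(0,\infty)$. There is no symmetric proper equilibrium if the lower limit of the elasticity exceeds $\gamma_n$. For two players $0.3<\gamma_2<1/3$, and there is no proper equilibrium of any kind if that lower limit is at least $1/3$. For a linear reward and a common starting point, proper equilibria exist if and only if $n\ge6$.

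## 1. Introduction

Games in which each player's only decision is when to stop go back to Dynkin [9]. Most of their theory concerns players who watch the same process. When each player watches his own process, he must weigh the gain from waiting against the risk of being preempted by a rival whose position he cannot see.

Zero-sum games with private information were treated by Gensbittel & Grün [12] and by De Angelis, Merkulov & Palczewski [8]. Nonzero-sum examples include the contests of Seel & Strack [15] and the preemption games of Hopenhayn & Squintani [14]. Gorno & Iachan [13] study a discounted investment race with privately observed diffusions, and construct stationary equilibria for a family of priors. Christensen & Oliú [7] construct randomized equilibria in multiplayer preemption games with a commonly observed diffusion.

The closest work is that of Gaitsgori & Groenewald [11], who introduced the undiscounted game considered here. They prove that rewards growing at least like a positive power admit infinitely many equilibria with infinite payoffs. On finite payoffs, their Theorem 3.1 gives two negative results for two players. If the reward grows at least linearly and both players start below zero, there is no such equilibrium. If the reward is linear, then in every such equilibrium somebody stops at once. They ask which other rewards behave like the linear one. They also conjecture that suitable bounded rewards admit non-trivial equilibria, and suggest a fixed-point approach to the symmetric game.

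We address both questions for concave rewards. The existence of non-trivial symmetric equilibria is decided by a critical growth exponent $\gamma_n$, for which we give a formula. In particular, the conjecture holds for all bounded concave rewards and common negative starting points. For two players, the classification of all finite-payoff equilibria in [11] extends from linear rewards down to the cube root. It fails for the power $0.3$. For linear rewards, the conclusion that somebody stops at once survives with up to five players and fails with six.

Several ingredients are borrowed. The reduction to a discounted stopping problem and the use of the FKG inequality come from [11]. Square-root boundaries and the associated special functions appear in Breiman [4] and Shepp [16]. Our comparison arguments adapt the obstacle-problem view of the inverse first-passage problem, due to Chen, Cheng, Chadam & Saunders [6]; see also Ekström & Janson [10]. For asymmetric equilibria we use Burkholder's method of special functions [5] and a perturbation in the style of Bismut [3].

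Section 2 describes the game, Section 3 states the theorem, and Section 4 proves it. Consequences are drawn in Section 5. Section 6 contains the technical lemmas, and Section 7 lists what remains open.

## 2. Model

Let $n\ge2$ and $m:=n-1$. Let $W^{(1)},\dots,W^{(n)}$ be independent standard Brownian motions, and put $X^{(i)}:=x_i+W^{(i)}$. Player $i$ chooses a stopping time $\tau_i\in[0,\infty]$ of the filtration of $W^{(i)}$ for which $\mathbb E[f(X^{(i)}_{\tau_i});\tau_i<\infty]$ is well defined. We use augmented filtrations, which changes stopping times only on null sets.

If $\tau_i=\min_j\tau_j<\infty$, player $i$ receives $f(X^{(i)}_{\tau_i})$ divided by the number of players stopping at that time. Otherwise he receives nothing.

**Definition 2.1.** A profile $(\tau_1,\dots,\tau_n)$ is a *Nash equilibrium* if each $\tau_i$ maximizes player $i$'s expected payoff given the others. It is *proper* if, in addition, all expected payoffs are finite and $\mathbb P(\tau_i>0)>0$ for all $i$. It is *symmetric* if all $x_i$ equal some $x$ and each $\tau_i$ is the same functional of $W^{(i)}$.

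By Blumenthal's law, $\tau_i>0$ almost surely in a proper equilibrium. We use two assumptions.

- **(A)** $f$ is Borel, $f<0$ on $(-\infty,0)$, $f(0)=0$, and $f>0$ on $(0,\infty)$. On $[0,\infty)$ it is continuous and concave.
- **(B)** On $(0,\infty)$, $f$ is differentiable and either strictly concave or linear.

Under (A), $f^+$ is nondecreasing and subadditive. The *elasticity* of $f$ is
$$\mathrm{el}(y):=y f'(y)/f(y)\in[0,1],\qquad y>0,$$
where $f'$ is the right derivative. The words "bounded" and "unbounded" refer to $f^+$. Throughout, $C$ denotes a positive constant that may change from line to line.

## 3. Main results

For $\mu>0$ let
$$h_\mu(z):=\int_0^\infty u^{\mu-1}e^{uz-u^2/2}\,du,\qquad \eta(\mu,z):=\frac{z\,h_\mu'(z)}{h_\mu(z)}.$$
Integration by parts gives $h_\mu''=zh_\mu'+\mu h_\mu$. Hence $H_\mu(t,y):=t^{-\mu/2}h_\mu(y/\sqrt t)$ solves $\partial_tH+\frac12\partial_y^2H=0$. The ratio $h'_\mu/h_\mu$ is the mean of the normalized integrand. So $\eta$ is continuous and strictly increasing in $\mu>0$ and in $z>0$. It extends continuously by $\eta(0,z)=0$.

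For $0<\nu<1$ we have $(h_{1-\nu}'-zh_{1-\nu})'=-\nu h_{1-\nu}$. Thus $h_{1-\nu}'(z)=zh_{1-\nu}(z)$ has a unique root $a(\nu)>0$, given by $\nu\int_0^{a(\nu)}h_{1-\nu}=h_{1-\nu}'(0)$. This root is continuous in $\nu$ and tends to $0$ as $\nu\to1$.

Let $g_n(\nu)$ be the unique $\gamma\in(0,m\nu)$ with $\eta(m\nu-\gamma,a(\nu))=\gamma$. The function $g_n$ is continuous and tends to $0$ at both ends of $(0,1)$. Define
$$\gamma_n:=\max_{0<\nu<1}g_n(\nu).\tag{3.1}$$

**Theorem 3.1.** *Let $f$ satisfy (A).*

**I.** *Suppose that $\mathrm{el}(y)\le\gamma_n$ for all large $y$. Then a symmetric proper equilibrium exists from every $x<0$. If $f$ is also unbounded, then for every $x\in\mathbb R$ there is $v_0<\infty$ such that each $v\in(v_0,\infty)$ is the payoff of a symmetric proper equilibrium.*

**II.** *If (B) holds and $\liminf_{y\to\infty}\mathrm{el}(y)>\gamma_n$, there is no symmetric proper equilibrium from any $x\in\mathbb R$.*

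**III.** *If (B) holds, there is no proper equilibrium, symmetric or not, from any $(x_1,\dots,x_n)$, in each of the following cases:*

- *(a) $n=2$ and $\liminf_{y\to\infty}\mathrm{el}(y)\ge1/3$;*
- *(b) $n\le5$ and $f$ is linear on $[0,\infty)$.*

**IV.** *The sequence $\gamma_n$ is increasing, $3/10<\gamma_2<1/3$, and $\gamma_5<1<\gamma_6$.*

As in [11], independence turns each player's problem into a discounted stopping problem. Write $S_j(t):=\mathbb P(\tau_j>t)$, and let $c_i(t)$ be player $i$'s expected share if he stops at time $t$. This function is nonincreasing, and
$$\prod_{j\ne i}S_j(t)\le c_i(t)\le\prod_{j\neq i}S_j(t-).$$
We drop the index $i$ when possible. The player maximizes $\mathbb E[c(\tau)f(X_\tau)]$, with zero reward on $\{\tau=\infty\}$. Since he may decline to stop at negative positions, his value is $V(0,x)$, where
$$V(t,y):=\sup_\sigma\mathbb E\big[c(t+\sigma)f^+(y+W_\sigma)\big].$$
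The function $V$ is nonincreasing in $t$, and subadditivity gives
$$V(t,y)\le V(0,x)+c(t)f^+(y-x).\tag{3.2}$$

Let $R:=c(\tau)f^+(X_\tau)$. The dynamic programming principle says that, for every stopping time $\rho$,
$$\mathbb E[R\mid\mathcal F_\rho]\le V(\rho,X_\rho)\quad\text{on }\{\rho\le\tau,\ \rho<\infty\},\tag{3.3}$$
with equality if $\tau$ is optimal and $V(0,x)<\infty$.

This needs no continuity of $c$. Brownian scaling lets one stop slightly earlier, so in the supremum over $\sigma>0$ one may take $c$ right-continuous. The payoff is then lower semicontinuous in the law of $(\sigma,W_\sigma)$, and one countable family of stopping times suffices for all $(t,y)$.

Finally, if $\mathrm{el}\ge\gamma>0$ eventually, then $f(y)/y^\gamma$ is eventually nondecreasing. Stopping at a deterministic time shows that, in this case,
$$V(0,x)<\infty\quad\Longrightarrow\quad c(t)\le Ct^{-\gamma/2}.\tag{3.4}$$

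### 3.1. Outline and Intuition

Let $q_\nu(z)$ be the multiple of $e^{-z^2/2}h_{1-\nu}(z)$ with $q_\nu(a(\nu))=1$. It increases up to $a(\nu)$ and decreases afterwards. Since $q_\nu''+zq_\nu'+\nu q_\nu=0$, the function
$$Q_\nu(t,y):=t^{-\nu/2}q_\nu(y/\sqrt t)$$
solves $\partial_tQ=\frac12\partial_y^2Q$. Below $a(\nu)\sqrt t$ it is the distribution function of a self-similar population of Brownian motions killed on that curve.

Opponents who stop on this curve therefore generate the discount $t^{-m\nu/2}$. For the reward $y^\gamma$, the equation $\eta(m\nu-\gamma,a(\nu))=\gamma$ is the smooth-fit condition for the same curve to be the best response.

For Part I, we cap the discount by the self-similar one, find a fixed point, and show that the cap does not bind. For Part II, we show that any rate of decay of the survival function forces a strictly faster one. For Part III, a submartingale shows that a player stops at an appreciable rate only while his survival probability is much larger than the smallest one. This cannot hold for the player whose survival probability is the smallest.

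## 4. Proof of Theorem 3.1

### 4.1. Proof of I

Let $\nu$ attain the maximum in (3.1), and put $a:=a(\nu)$ and $\mu:=m\nu-\gamma_n>0$. Then $\eta(\mu,a)=\gamma_n$. Choose $t_0>0$ with $\mathrm{el}\le\gamma_n$ on $[a\sqrt{t_0},\infty)$. With $K$ as in Lemma 6.2, let
$$\bar S(t):=K(t+t_0)^{-\nu/2},\qquad Y_T:=\sup_{t\ge T}\bar S(t)^mf^+(X_t).$$
We have $f^+(y)\le C(1+|y|^{\gamma_n})$ and $m\nu>\gamma_n$. Summing over dyadic time intervals gives $v_0:=\mathbb EY_0<\infty$ and $\mathbb EY_T\to0$. Also $v_0\ge f^+(x)$, since $\bar S(0)\ge1$.

We treat two cases together: (i) $x<0$; (ii) $f$ is unbounded and $v>v_0$ is prescribed.

**Step 1: a smoothed game.** A *randomized rule* is the law of a pair $(W,\tau)$, where $\tau$ is a stopping time of some filtration in which $W$ is a Brownian motion. These laws on $C[0,\infty)\times[0,\infty]$ form a convex, weakly compact set (Baxter & Chacon [2]). They are mixtures of ordinary stopping times, so allowing them does not change $V$. Let $\mathcal R$ be the closed convex subset on which $X_\tau\ge0$ whenever $\tau<\infty$. Restricting to $\mathcal R$ does not change the value either.

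Fix a small $\delta>0$. Let $I:=\{1\}$ in case (i) and $I:=[1,1+1/\delta]$ in case (ii). For $\pi\in\mathcal R$ and $k\in I$, set
$$c_{\pi,k}(t):=\Big(k\bar S(t)\wedge\frac1\delta\int_t^{t+\delta}\pi(\tau>s)\,ds\Big)^m+(k-1/\delta)^+e^{-\delta t}.$$
This function is continuous and nonincreasing in $t$. It depends continuously on $(\pi,k)$, locally uniformly in $t$.

The payoff $\mathbb E_{\pi'}[c_{\pi,k}(\tau)f^+(X_\tau)]$ is affine in $\pi'$. It is jointly continuous in $(\pi',\pi,k)$, because rewards after time $T$ are dominated by $k^mY_T+\sup_{t\ge T}e^{-\delta t}f^+(X_t)$. Let $w(\pi,k)$ be its maximum over $\pi'$.

Map $(\pi,k)$ to the set of pairs $(\pi',k')$ such that $\pi'$ is a maximizer and $k'$ maximizes $k'(v-w(\pi,k))$ over $I$. In case (i), simply take $k'=1$. The Kakutani–Fan–Glicksberg theorem gives a fixed point $(\pi_\delta,k_\delta)$. Denote its survival function, discount and value by $S_\delta$, $c_\delta$ and $v_\delta$, and put $\varepsilon_\delta:=(k_\delta-1/\delta)^+$.

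In case (i), $\varepsilon_\delta=0$ and $v_\delta\le v_0$. Moreover $v_\delta\ge c_\delta(1)\mathbb Ef^+(X_1)$ stays away from zero, because $S_\delta(2)\ge\mathbb P(X<0\text{ on }[0,2])$.

In case (ii), note that $v_\delta\ge\varepsilon_\delta e^{-1}\mathbb Ef^+(X_{1/\delta})$ and $\mathbb Ef^+(X_{1/\delta})\to\infty$. If $v_\delta<v$, then $\varepsilon_\delta=1$, which is impossible for small $\delta$. If $v_\delta>v$, then $k_\delta=1$ and $v_\delta\le v_0<v$, which is also impossible. Hence $v_\delta=v$ and $\varepsilon_\delta\to0$.

**Step 2: passage to the limit.** Along a sequence $\delta\to0$ we have, in both cases,
$$\pi_\delta\to\pi\in\mathcal R,\qquad k_\delta\to k\in[1,\infty],\qquad v_\delta\to v>f^+(x).$$
Realize these laws so that $(W^\delta,\tau_\delta)\to(W,\tau)$ almost surely. Let $S(t):=\mathbb P(\tau>t)$ and $c(t):=(k\bar S(t)\wedge\mathbb P(\tau\ge t))^m$. Weak convergence gives
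$$\limsup c_\delta(t_\delta)\le c(t)\ \text{ if }t_\delta\to t,\qquad \liminf c_\delta(s)\ge c(t)\ \text{ if }s<t.\tag{4.1}$$

First, no rule $(W,\sigma)$ earns more than $v$ under $c$. If $\sigma>0$ and $r<1$, the rule $(\sqrt r\,W_{\cdot/r},r\sigma)$ earns at most $v_\delta$ under $c_\delta$. By (4.1) and Fatou's lemma, $\mathbb E[c(\sigma)f^+(x+\sqrt r\,W_\sigma)]\le v$, and we let $r\uparrow1$. Since stopping at zero earns $f^+(x)<v$, a rule with $\mathbb P(\sigma=0)>0$ earns strictly less than $v$.

Next let $R_\delta:=c_\delta(\tau_\delta)f(X^\delta_{\tau_\delta})$. We claim that
$$\lim_{T\to\infty}\limsup_{\delta\to0}\mathbb E[R_\delta;\tau_\delta>T]=0.\tag{4.2}$$
If $k<\infty$, this follows from $\mathbb EY_T\to0$. If $k=\infty$, we are in case (ii). Stopping at time $T$ shows that $c_\delta(T)f(\sqrt T)\le C$ for large $T$, uniformly in $\delta$. Hence $\limsup_\delta S_\delta(T)^m\le C/f(\sqrt{T-1})$, which tends to $0$. By (3.2), (3.3) and the bound $f^+(y)\le f(\sqrt T)(1+|y|/\sqrt T)$,
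$$\mathbb E[R_\delta;\tau_\delta>T]\le C\,\mathbb E\big[1+|W^\delta_T|/\sqrt T;\ \tau_\delta>T\big]\le C\,S_\delta(T)^{1/2}.$$
This proves (4.2).

The variables $R_\delta\mathbf 1_{\{\tau_\delta\le T\}}$ are uniformly integrable. So (4.1) and (4.2) give $\mathbb E(R_\delta-R)^+\to0$, where $R:=c(\tau)f(X_\tau)$. Since $\mathbb ER\le v=\lim\mathbb ER_\delta$, we conclude that $\mathbb ER=v$ and $R_\delta\to R$ in $L^1$. Thus $\pi$ is optimal for $c$, and $\tau>0$.

The time $\tau$ is unbounded, since otherwise Jensen's inequality would give $v\le\mathbb Ef(X_\tau)\le f^+(x)$. Hence $c>0$ and $V(t,0)>0$ for all $t$. By (3.3), $X_\tau>0$ on $\{\tau<\infty\}$. It follows that
$$c_\delta(\tau_\delta)\to c(\tau)\quad\text{in probability on }\{\tau<\infty\}.\tag{4.3}$$

**Step 3: the cap does not bind.** Suppose that $k<\infty$. If $S(t)>k\bar S(t)$, then $c(t)=(k\bar S(t))^m$, while $c\le(k\bar S)^m$ at all later times. By Lemma 6.1, stopping at $t$ is then strictly better than continuing whenever $X_t>a\sqrt{t+t_0}$. Optimality forces $\mathbb P(\tau>t,\ X_t>a\sqrt{t+t_0})=0$ for every such $t$.

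Lemma 6.2 now gives $S\le k\bar S$. So $c(t)=\mathbb P(\tau\ge t)^m$, whether or not $k$ is finite.

**Step 4: there are no ties.** Suppose that $S(t)<s<S(t-)$ for some finite $t$. The event $E_\delta:=\{S_\delta(\tau_\delta)\le s\}$ has probability at least $s$, where we set $S_\delta(\infty):=0$. On $E_\delta$ we have $c_\delta(\tau_\delta)\le s^m+\varepsilon_\delta$. On $\{\tau\le t\}$ we have $c(\tau)\ge S(t-)^m>s^m$.

By (4.3), $\mathbb P(E_\delta,\tau\le t)\to0$. This gives $s\le S(t)$, a contradiction. Therefore $S$ is continuous, and $c=S^m$ is the true discount generated by $m$ opponents who use $\pi$.

**Step 5: purification.** Since $c$ is continuous, $V$ is lower semicontinuous. Hence $V>cf^+$ on a box $[0,r]\times[x-r,x+r]$. By (3.3), $\tau\ge\rho$, where $\rho$ is the exit time of $(t,X_t)$ from this box.

Consider also the exit point from the box of half the size. Its law has no atoms, and given this point, $(\rho,X_\rho)$ has a density on the boundary of the larger box. Its conditional law given $(\rho,X_\rho)$ therefore has no atoms. The conditional distribution function of this point produces a uniform variable $U$ that is a function of the path up to $\rho$ and is independent of $(\rho,X_\rho)$.

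Let $B:=W_{\rho+\cdot}-W_\rho$ and $F_t:=\mathbb P(\tau-\rho\le t\mid\rho,X_\rho,B)$, taken right-continuous. The variable $F_t$ depends on $B$ only up to time $t$. Thus
$$\tau':=\rho+\inf\{t:F_t\ge U\}$$
is a stopping time of $W$, and $(\tau',X_{\tau'})$ has the law of $(\tau,X_\tau)$. When all players use $\tau'$, each faces the discount $c$ and attains the value $v$. ∎

### 4.2. Proof of II

Suppose that a symmetric proper equilibrium exists. Fix $\gamma$ with $\gamma_n<\gamma<\liminf\mathrm{el}$, and let $b$ be the boundary from Lemma 6.3.

**Step 1: $S$ is continuous.** Suppose that $\mathbb P(\tau=t)>0$. Then $c(t)<c(t-)$. The indicators of the events $E_h:=\{\mathbb P(\tau=t\mid\mathcal F_{t-h})>1/2\}$ converge to $\mathbf 1_{\{\tau=t\}}$ as $h\downarrow0$. Optimality gives $\mathbb E[R;E_h]\ge c(t-h)\mathbb E[f^+(X_{t-h});E_h]$. In the limit,
$$c(t)\,\mathbb E[f(X_t);\tau=t]\ge c(t-)\,\mathbb E[f(X_t);\tau=t].$$
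This is impossible, because $X_\tau>0$. Hence $S$ is continuous and $c=S^m$.

**Step 2: choice of exponents.** For the rest of this proof, shift the clock so that the game starts at time $-1$. By (3.4) and Lemma 6.3(c),
$$\bar\nu:=\limsup_{t\to\infty}\frac{-2\log S(t)}{\log t}\in[\gamma/m,\infty).$$
We can choose $0<\nu'<\bar\nu\wedge1$, $\nu''>\bar\nu$ and $a_2>a_1>a(\nu')$ such that
$$\eta(\mu,a_2)<\gamma,\qquad\text{where }\mu:=m\nu''-\gamma>0.$$
If $\bar\nu<1$, this follows by continuity from $\gamma>g_n(\bar\nu)$. If $\bar\nu\ge1$, it follows from $a(1-)=0$.

The function $z^{-\gamma}h_\mu(z)$ is then strictly decreasing on $(0,a_2]$, so
$$\Lambda:=(a_2/a_1)^\gamma\,h_\mu(a_1)/h_\mu(a_2)>1.$$
Finally, fix $\nu\in(\nu',\bar\nu)$.

**Step 3: the boundary is low at record times.** For $t\ge1$, consider the continuous functions
$$P(t,y):=\mathbb P(\tau>t,\ X_t\le y),\qquad \Gamma(t,y):=\frac{t^{\nu/2}P(t,y)}{q_{\nu'}(y/\sqrt t)}.$$
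By Lemma 6.3(c), $P(t,y)\ge S(t)\mathbb P(X_t\le y)$, and $X_t$ has variance $t+1$. So $\Gamma>0$, and $\Gamma\to\infty$ as $y\to-\infty$, locally uniformly in $t$. Also $\Gamma(t,\cdot)$ is nondecreasing beyond $a(\nu')\sqrt t$. Let $\kappa:=\min_y\Gamma(1,y)>0$.

Call $t>1$ a *record* if $S(t)t^{\nu/2}<\kappa$ and $S(t)t^{\nu/2}<S(s)s^{\nu/2}$ for all $s\in[1,t)$. Since $\nu<\bar\nu$, there are arbitrarily large records. We claim that every record satisfies
$$\liminf_{s\uparrow t}b(s)\le a(\nu')\sqrt t.\tag{4.4}$$

Let $(u,y)$ minimize $\Gamma$ over $[1,t]\times\mathbb R$, with $y\le a(\nu')\sqrt u$. Then $\Gamma(u,y)\le S(t)t^{\nu/2}<\kappa$, so $u>1$.

Suppose that $\liminf_{s\uparrow u}b(s)>y$. Then $\mathbb P(u-h<\tau\le u,\ X_u\le y)=o(h)$, since this event requires a move of fixed size within time $h$. Minimality and the heat equation for $Q_{\nu'}$ give
$$P(u,y)=\mathbb EP(u-h,y+W_h)-o(h)\ge\Big(\frac u{u-h}\Big)^{(\nu-\nu')/2}P(u,y)-o(h),$$
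which is false for small $h$. Hence $\liminf_{s\uparrow u}b(s)\le y$.

Lemma 6.3(b) and continuity now give $P(u,y)=S(u)$. Therefore $S(u)u^{\nu/2}\le\Gamma(u,y)\le S(t)t^{\nu/2}$. As $t$ is a record, $u=t$, and (4.4) follows.

**Step 4: each record produces another.** Let $t$ be a large record. By (4.4) and Lemma 6.3(a), stopping is optimal at $(s,a_1\sqrt s)$ for a sequence $s\uparrow t$. Compare this with waiting until the path meets the curve $u\mapsto a_2\sqrt u$. That happens at time $s\sigma$, where the law of $\sigma\in[1,\infty)$ does not depend on $s$. Optional stopping for $H_\mu$ gives $\mathbb E\sigma^{-\mu/2}=h_\mu(a_1)/h_\mu(a_2)$.

Since $f(y)/y^\gamma$ is eventually nondecreasing, letting $s\uparrow t$ yields
$$c(t)\ge(a_2/a_1)^\gamma\,\mathbb E\big[c(t\sigma)\sigma^{\gamma/2}\big].$$
If $c(u)u^{m\nu''/2}>\Lambda^{-1}c(t)t^{m\nu''/2}$ held for all $u\ge t$, the right-hand side would exceed $c(t)$. So there is a first $t'>t$ with
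$$S(t')\,(t')^{\nu''/2}=\Lambda^{-1/m}S(t)\,t^{\nu''/2}.$$
Because $\nu<\nu''$, the time $t'$ is again a record.

Iterating gives times $t_j$ with $S(t_j)t_j^{\nu''/2}\to0$. They tend to infinity because $S>0$. Hence $\bar\nu\ge\nu''$, a contradiction. ∎

### 4.3. Proof of III

Suppose that a proper equilibrium exists. Take $\gamma,\alpha,\lambda,p$ and $G$ from the corresponding case of Lemma 6.5. In both cases $m\alpha<1$, and $\mathrm{el}\ge\gamma$ on $[y_*,\infty)$ for some $y_*\ge1$. Fix $r>1$ with $m\alpha<1-1/r$, and fix $0<\beta<\gamma/(2m)$. Steps 1 and 2 concern one player.

**Step 1: a submartingale.** By Lemma 6.3(c), $c(2t)\ge c(t)/C$ for $t\ge2$. For $y\ge0$, waiting until time $2t$ then shows that $V(t,y)\ge c(t)f(\sqrt t)/C$. Since $f$ is unbounded, there is $t_0$ with $b\ge y_*$ on $[t_0,\infty)$. Put
$$Z_t:=\mathbb E[R\mid\mathcal F_t],\qquad \Pi_t:=\mathbb E\big[c(\tau)f'(X_\tau)\mathbf 1_{\{t_0<\tau<\infty\}}\mid\mathcal F_t\big].$$

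Work on $\{\tau>t_0\}$. On $[t_0,\tau]$ we have $Z_t=V(t,X_t)>0$, and hence $\Pi_t>0$ because $f'>0$. By Lemma 6.4, $dZ=\Pi\,dW$ there. Lemma 6.5 shows that
$$U_t:=Z_t^{-p}\,\Pi_t^{-\lambda}\,G(X_t\Pi_t/Z_t)$$
is a local submartingale on $[t_0,\tau]$.

At a finite time $\tau$ the argument of $G$ equals $\mathrm{el}(X_\tau)\ge\gamma$, so $U_\tau=0$. Also $U_{t_0}>0$ on $\{\tau>t_0,\ X_{t_0}<0\}$, which has positive probability by Lemma 6.3(c).

**Step 2: an estimate at times of appreciable stopping.** We claim that, for large $t$,
$$S(2t)<2^{-\beta}S(t)\quad\Longrightarrow\quad c(2t)^\alpha\le C\,S(2t)^{1-1/r}.\tag{4.5}$$
Choose $L>0$ such that $\mathbb P(X<L\sqrt t\text{ on }[t,2t])\ge2^{-\beta}$ for all $t\ge1$. Under the hypothesis of (4.5), Lemma 6.3(b),(c) gives a time $t_1\in(t,2t]$ with $b(t_1)<L\sqrt t$.

Let $t_0\le s\le t/2$ and $N_s:=|X_s|/\sqrt t$. Let $E$ be the event that, on $[s,t_1]$, the path stays at distance less than $\sqrt t$ from the linear function joining $(s,X_s)$ to $(t_1,(L+1)\sqrt t)$. The Cameron–Martin formula gives $\mathbb P(E\mid\mathcal F_s)\ge C^{-1}e^{-CN_s^2}$.

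On $E\cap\{\tau>s\}$ we have $X_{t_1}>L\sqrt t$, so $\tau\le t_1$ and $X_\tau\le(N_s+L+2)\sqrt t$. For large $y$ we have $f(y)\ge y^\gamma/C$ and $f'(y)\ge y^{\gamma-1}/C$. Bounding $Z_s=V(s,X_s)$ by the payoff from stopping at $t_1$, we obtain on $\{\tau>s\}$
$$Z_s\ge C^{-1}c(2t)\,t^{\gamma/2}e^{-CN_s^2},\qquad \Pi_s\ge C^{-1}c(2t)\,t^{(\gamma-1)/2}e^{-CN_s^2}.$$

Since $p\gamma=\lambda(1-\gamma)$ and $\lambda=\alpha\gamma$, the powers of $t$ cancel in the bound
$$U_s\le C\big(Z_s^{-p}\Pi_s^{-\lambda}+|X_s|^\lambda Z_s^{-\alpha}\big)\le C_1\,c(2t)^{-\alpha}e^{C_1N_s^2}.$$
Here $C_1$ does not depend on $s$ or $t$.

Choose $\varepsilon\le1/2$ so small that $\mathbb E\sup_{s\le\varepsilon t}e^{rC_1N_s^2}$ is bounded for $t\ge1$. Then $U_{\cdot\wedge\tau}$ is a true submartingale on $[t_0,\varepsilon t]$, and Hölder's inequality gives
$$0<\mathbb E[U_{t_0};\tau>t_0]\le\mathbb E[U_{\varepsilon t};\tau>\varepsilon t]\le C\,c(2t)^{-\alpha}S(\varepsilon t)^{1-1/r}.$$
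By Lemma 6.3(c), $S(\varepsilon t)\le CS(2t)$. This proves (4.5).

**Step 3: conclusion.** Let $M:=\min_iS_i>0$. By (3.4), $M(t)^m\le c_1(t)\le Ct^{-\gamma/2}$. Since $\beta<\gamma/(2m)$, there are arbitrarily large $t$ with $M(2t)<2^{-\beta}M(t)$.

For such a $t$, choose $i$ with $S_i(2t)=M(2t)$. Then $S_i(2t)<2^{-\beta}S_i(t)$, and (4.5) yields
$$M(2t)^{m\alpha}\le c_i(2t)^\alpha\le C\,M(2t)^{1-1/r}.$$
This is impossible for large $t$, because $m\alpha<1-1/r$ and $M(2t)\to0$. ∎

### 4.4. Proof of IV

Since $\eta$ increases in $\mu$, both $g_n$ and $\gamma_n$ increase in $n$. If $\gamma_2\ge1/3$, Parts I and III would contradict each other for $f(y)=y^{1/3}$. The same argument with $f(y)=y$ gives $\gamma_5<1$.

For the lower bounds, expand $h_\mu(z)/h_\mu(0)=\sum_jd_jz^j$, where
$$d_0=1,\qquad d_1=\frac{\sqrt2\,\Gamma((\mu+1)/2)}{\Gamma(\mu/2)},\qquad d_{j+2}=\frac{(\mu+j)\,d_j}{(j+1)(j+2)},$$
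and $\Gamma$ is now Euler's function. For $\mu\le1$ we have $d_1\le1$ and $d_{j+2}\le d_j/(j+2)$. So for $0\le z\le1$, the terms with $j\le14$ determine the series and its derivative to within $10^{-4}$. They give:

| $(\mu,z)$ | $(1/2,\ 0.76)$ | $(1/5,\ 0.76)$ | $(3/5,\ 0.9)$ | $(1,\ 0.9)$ |
|---|---|---|---|---|
| $h_\mu'(z)/h_\mu(z)$ | $0.762\ldots$ | $0.398\ldots$ | $0.930\ldots$ | $1.226\ldots$ |

The first two entries show that $a(1/2)>0.76$ and $\eta(1/5,a(1/2))>3/10$. Hence $g_2(1/2)>3/10$. The last two show that $a(2/5)>0.9$ and $\eta(1,a(2/5))>1$. Hence $g_6(2/5)>1$. ∎

## 5. Ramifications and Extensions

### 5.1. Ramifications of Theorem 3.1

**Corollary 5.1.** *Assume (A), and let all players start at $x$.*

1. *If $f(y)=y^\gamma$ for $y\ge0$, with $0<\gamma\le1$, then a symmetric proper equilibrium exists if and only if $\gamma\le\gamma_n$.*
2. *If $f$ is linear, then a proper equilibrium exists if and only if $n\ge6$.*
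3. *If $x<0$, and either $f$ is bounded or $n\ge6$, then a symmetric proper equilibrium exists.*

*Proof.* For bounded $f$ we have $yf'(y)/2\le f(y)-f(y/2)\to0$, so $\mathrm{el}\to0$. For $n\ge6$ we have $\mathrm{el}\le1<\gamma_n$. All three statements now follow from the theorem. ∎

The next corollary extends Theorem 3.1(IV) of [11], which assumes that $f$ is linear.

**Corollary 5.2.** *Let $n=2$, assume (A) and (B), and suppose that $\liminf\mathrm{el}\ge1/3$. In every equilibrium with finite payoffs, some player stops at time zero. The pair $(0,0)$ is an equilibrium if and only if $\min(x_1,x_2)\ge0$. Equilibria in which exactly one player stops at zero exist if and only if $\min(x_1,x_2)\le0<\max(x_1,x_2)$, and there are then infinitely many.*

*Proof.* The first assertion is Part III(a). Against an opponent who stops at zero, player $i$ chooses between $f(x_i)/2$ and $0$. Against one who waits, he can always earn a positive amount. This gives the second assertion and the necessity in the third.

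Now let $x_1>0\ge x_2$, and let $\ell$ be the tangent line to $f$ at $x_1$, which has positive slope. By [11, proof of Theorem 3.1(IV)(c) and Remark 5.1], there are infinitely many $\tau_2>0$ against which stopping at once is optimal for the affine reward $\ell$. Since $f^+\le\ell^+$, with equality at $x_1$, stopping at once is optimal for $f$ too. ∎

### 5.2. Mixed Strategies

Theorem 3.1 remains true when the players may use independent randomized rules. Pure equilibria remain equilibria, so only Parts II and III need comment.

Take a proper randomized equilibrium and condition each rule on $\{\tau_i>0\}$. On $(0,\infty)$ this divides $c_i$ by the constant $\prod_{j\ne i}S_j(0)$, which is at most $c_i(0)$. So the conditioned rules again form a proper equilibrium. The proof of Lemma 6.3 applies to it unchanged, and part (b) of that lemma shows that the conditioned rules are pure.

## 6. Technical results

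The first lemma extends Shepp's stopping criterion [16] to concave rewards.

**Lemma 6.1.** *Assume (A). Let $\mu,a,t>0$, $\gamma:=\eta(\mu,a)$ and $\theta:=\mu+\gamma$. Suppose that $\mathrm{el}\le\gamma$ on $[a\sqrt t,\infty)$. Then, for $y>a\sqrt t$ and every possibly randomized stopping time $\sigma>0$,*
$$\mathbb E\big[(1+\sigma/t)^{-\theta/2}f^+(y+W_\sigma)\big]<f(y).$$

*Proof.* If $f'(y)=0$, then $f\le f(y)$ and the claim is clear. Otherwise choose $z\in(0,a]$ with $\eta(\mu,z)=\mathrm{el}(y)$, and let $t':=(y/z)^2>t$. Put
$$F(s,w):=\ell\,s^{\theta/2}H_\mu(s,w),$$
with the constant $\ell$ chosen so that $F(t',y)=f(y)$. The convex function $F(t',\cdot)$ has slope $f'(y)$ at $y$, so $F(t',\cdot)\ge f^+$.

We show that $F(s,\cdot)\ge f^+$ for all $s\ge t'$. For $w>0$ we have $F(s,w)=\ell w^\gamma\phi(w/\sqrt s)$, where $\phi(\zeta):=\zeta^{-\gamma}h_\mu(\zeta)$ decreases on $(0,a]$ and increases afterwards. Let $w_0:=a\sqrt{t'}$. If $0<w\le w_0$, then $F(s,w)\ge F(t',w)\ge f(w)$. If $w>w_0$, then
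$$f(w)\le(w/w_0)^\gamma f(w_0)\le\ell w^\gamma\phi(a)\le F(s,w).$$

Since $H_\mu(t'+\cdot,y+W)$ is a positive local martingale, it follows that $\mathbb E[(1+\sigma/t')^{-\theta/2}f^+(y+W_\sigma)]\le f(y)$. Replacing $t'$ by $t<t'$ makes the inequality strict. ∎

**Lemma 6.2.** *Fix $x\in\mathbb R$, $\nu\in(0,1)$ and $t_0>0$. Let $\bar b(t):=a(\nu)\sqrt{t+t_0}$ and $\bar S(t):=K(t+t_0)^{-\nu/2}$. For all sufficiently large $K$, we have $\bar S(0)\ge1$ and the following holds. If a randomized rule with survival function $S$ satisfies*
$$\mathbb P(\tau>t,\ X_t>\bar b(t))=0\quad\text{whenever }S(t)>\bar S(t),$$
*then $S\le\bar S$.*

*Proof.* Let $\bar P(t,y):=KQ_\nu(t+t_0,y\wedge\bar b(t))$, and take $K$ with $\bar P(0,x)\ge1$. For $y\in(-\infty,\infty]$ let $P(t,y):=\mathbb P(\tau\ge t,\ X_t\le y)$.

Fix $\varepsilon,T>0$. The ratio $e^{-\varepsilon t}P/\bar P$ is upper semicontinuous and is at most $1$ at $t=0$. It tends to $0$ as $y\to-\infty$, uniformly in $t\le T$, because $X_t$ has variance $t<t+t_0$. It suffices to rule out a maximum $\kappa>1$ at a point $(t,y)\in(0,T]\times(-\infty,\infty]$.

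Suppose that $y<\bar b(t)$. The bounded function $\bar P$ solves the heat equation near $(t,y)$, so
$$\kappa e^{\varepsilon t}\bar P(t,y)=P(t,y)\le\mathbb EP(t-h,y+W_h)\le\kappa e^{\varepsilon(t-h)}\big(\bar P(t,y)+o(h)\big).$$
This is false for small $h$.

Suppose instead that $y\ge\bar b(t)$. Then $\mathbb P(\tau\ge t)\ge\kappa e^{\varepsilon t}\bar S(t)$, so $S>\bar S$ on some interval $[s,t)$. By the hypothesis and path continuity, $X\le\bar b$ on $[s,t]$ almost surely on $\{\tau\ge t\}$.

Let $\psi(w)$ be the probability that a Brownian motion started at $(s,w)$ stays below $\bar b$ until time $t$. Below $\bar b$, the function $\partial_y\bar P$ is a bounded solution of the heat equation that vanishes on $\bar b$. It therefore evolves as the density of Brownian motion killed on $\bar b$, and $\int\psi(w)\bar P(s,dw)=\bar S(t)$. Since $\psi$ is nonnegative and nonincreasing,
$$\kappa e^{\varepsilon t}\bar S(t)\le\mathbb P(\tau\ge t)\le\int\psi(w)P(s,dw)\le\kappa e^{\varepsilon s}\int\psi(w)\bar P(s,dw)=\kappa e^{\varepsilon s}\bar S(t).$$
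This is again a contradiction. ∎

Call an event *decreasing* if it is preserved when the path is lowered pointwise. The FKG inequality for Brownian motion [1, Theorem 4] implies that $\mathbb P(E\cap E')\ge\mathbb P(E)\mathbb P(E')$ for decreasing events $E,E'$ determined by a bounded time interval.

**Lemma 6.3.** *Assume (A) and (B). In a proper equilibrium, every $S_i$ is positive on $[0,\infty)$. For any one player, let $b(t):=\inf\{y\ge0:V(t,y)=c(t)f(y)\}\in[0,\infty]$. Then, for $t>0$:*

*(a) $V(t,y)=c(t)f(y)$ for $y>b(t)$. On $\{\tau<\infty\}$ we have $X_\tau\ge b(\tau)$ and $X_\tau>0$.*

*(b) $\{\tau>t\}=\{X_s\le b(s)\text{ for all }s\in(0,t]\}$ almost surely.*

*(c) $\mathbb P(\{\tau>t\}\cap E)\ge S(t)\mathbb P(E)$ for every decreasing event $E$ determined by a bounded time interval. In particular, $S(2t)\ge S(t)/C$ for $t\ge1$.*

*Proof.* Let $T:=\min_i\operatorname{ess\,sup}\tau_i>0$. We first work at times $t<T$, where $c(t)>0$ and $V(t,0)>0$. Suppose that $V(t,y_0)=c(t)f(y_0)$ and $y>y_0$. We claim that
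$$\mathbb E[c(t+\sigma)f^+(y+W_\sigma)]<c(t)f(y)\quad\text{for every }\sigma>0.\tag{6.1}$$

If $f$ is strictly concave, let $\rho$ be the time at which $y+W$ hits $y_0$. Since $V(t+\rho,y_0)\le c(t)f(y_0)$, the left-hand side is at most
$$c(t)\,\mathbb Ef(y+W_{\sigma\wedge\rho})\le c(t)\,\mathbb Ef(y+W_{\sigma\wedge\rho\wedge1})<c(t)f(y).$$

If $f$ is linear, then as in [11] the left-hand side is at most $c(t)f(y_0)+f(y-y_0)\,\mathbb Ec(t+\sigma)$. Moreover $c(t+h)<c(t)$ for all $h>0$, since otherwise $V(t,y_0)\ge c(t)\mathbb Ef^+(y_0+W_h)>c(t)f(y_0)$. This proves (6.1).

By (A), a player never stops at a negative position while $c>0$. With (3.3) and (6.1), this gives (a) before time $T$. It also follows from (3.3) and (6.1) that $X_s\le b(s)$ almost surely on $\{\tau>s\}$, for each $s\in(0,T)$. Apply this on a countable subset of $(0,t]$ over which the graph of $b$ is dense. Up to null sets,
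$$\{X<b\text{ on }(0,t]\}\subset\{\tau>t\}\subset\{X\le b\text{ on }(0,t]\}.$$

For $0<r<t$, the variable $\sup_{[r,t]}(X-b)$ is the sum of the Gaussian variable $X_r$ and an independent variable. It has no atom at $0$, so the outer events agree almost surely. This proves (b) for $t<T$, and the FKG inequality gives the first assertion of (c) for $t<T$.

Suppose that $T<\infty$. For every $i$, the event $\{\tau_i>T/2,\ X^{(i)}<0\text{ on }[T/2,T]\}$ has positive probability, and $\tau_i\ge T$ on it. Hence $c_i(T)>0$ for every $i$, so in fact $\tau_i>T$ on that event. This contradicts the definition of $T$, and therefore $T=\infty$.

For the last assertion of (c), take $E=\{X<0\text{ on }[t,2t]\}$. ∎

**Lemma 6.4.** *In the setting of Lemma 6.3, suppose that $b\ge1$ on $[t_0,\infty)$, and define $Z$ and $\Pi$ as in Section 4.3. Then $dZ=\Pi\,dW$ on $[t_0,\tau]$.*

*Proof.* By (3.2) and (3.3), $Z_t$ has moments of all orders. Write $dZ=\zeta\,dW$. Fix $t_0\le s<t$ and $E\in\mathcal F_s$ with $E\subset\{\tau>s\}$. Let $k_u:=\mathbf 1_E\,(u\wedge t-s)^+$.

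The player may apply his rule to the path $W-\varepsilon k$ instead of $W$. By Girsanov's theorem, this earns
$$\mathbb E\Big[\exp\big(-\varepsilon\mathbf 1_E(W_t-W_s)-\tfrac12\varepsilon^2\mathbf 1_E(t-s)\big)\,c(\tau)f^+(X_\tau+\varepsilon k_\tau)\Big].$$
This is maximal at $\varepsilon=0$. We may differentiate there, because $Z_t\in L^2$, $X_\tau\ge1$ on $E\cap\{\tau<\infty\}$, and $f'$ is bounded on $[1/2,\infty)$. The result is
$$\mathbb E\Big[\mathbf 1_E\int_s^t\zeta_u\,du\Big]=\mathbb E[\mathbf 1_E(W_t-W_s)R]=\mathbb E[c(\tau)f'(X_\tau)k_\tau]=\mathbb E\Big[\mathbf 1_E\int_s^t\Pi_u\mathbf 1_{\{u<\tau\}}du\Big].$$

Both ends vanish if instead $E\subset\{\tau\le s\}$. So $\int_{t_0}^\cdot(\zeta_u-\Pi_u\mathbf 1_{\{u<\tau\}})\,du$ is a continuous martingale of finite variation, and hence is zero. ∎

**Lemma 6.5.** *There are positive constants $\gamma,\alpha$, satisfying at our choice either*

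*(a) $\gamma<1/3$ and $\alpha<1$, or (b) $\gamma=1$ and $\alpha<1/4$,*

*for which the following holds with $\lambda:=\alpha\gamma$ and $p:=\alpha-\lambda$. There is a continuous function $G\ge0$, positive exactly on $(-\infty,\gamma)$ and satisfying $G(\xi)\le C(1+|\xi|^\lambda)$, such that*
$$U:=Z^{-p}\Pi^{-\lambda}G(X\Pi/Z)$$
*is a local submartingale whenever $Z,\Pi$ are positive local martingales in the filtration of $W$ with $dZ=\Pi\,dW$.*

*Proof.* **The drift.** Put $\theta:=\Pi/Z$ and $\xi:=X\theta$, and write $d\Pi=u\theta\Pi\,dW$. With $M:=Z^{-p}\Pi^{-\lambda}$, Itô's formula gives
$$d\xi=\theta(1-\xi+\xi u)\,dW+\theta^2(u-1)(1-\xi)\,dt,$$
$$dM/M=-\theta(p+\lambda u)\,dW+\tfrac12\theta^2\big[(p+\lambda u)^2+p+\lambda u^2\big]dt.$$
Where $G$ is positive and smooth, let $w_1:=-G'/G$ and $w_2:=G''/G$. The drift of $U$ is $\frac12\theta^2U\,(A_2u^2+2A_1u+A_0)$, where
$$\begin{aligned}
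A_2&=\lambda(\lambda+1)+2\lambda\xi w_1+\xi^2w_2,\\
A_1&=p\lambda-[(1-\lambda)(1-\xi)-p\xi]\,w_1+\xi(1-\xi)w_2,\\
A_0&=p(p+1)+2(1+p)(1-\xi)w_1+(1-\xi)^2w_2.
\end{aligned}$$

By the Itô–Tanaka formula, it suffices to find a piecewise smooth $G$ whose kinks are convex and for which this quadratic is nonnegative. The quadratic is nonnegative if both $\Delta:=A_2A_0-A_1^2$ and
$$\begin{aligned}D&:=A_2(1-\xi)^2-2A_1\xi(1-\xi)+A_0\xi^2\\&\phantom{:}=\lambda(\lambda+1)(1-\xi)^2-2p\lambda\xi(1-\xi)+p(p+1)\xi^2+2\xi(1-\xi)w_1\end{aligned}$$
are positive. Note that $\Delta-w_2D$ does not involve $w_2$ and is quadratic in $w_1$.

**The function.** Write $\xi=\gamma(1-s)$, and set
$$\omega(s):=s+\frac{s^2}7\ \text{ in case (a)},\qquad \omega(s):=s+\frac{s^2}5+\frac{s^3}{10}\ \text{ in case (b)}.$$
Define $G:=0$ for $s\le0$, and $G:=\exp\int_1^s dr/\omega(r)$ for $0<s\le5/3$. For $s\ge5/3$, let $G$ be the multiple of $|\xi|^\lambda$ that makes it continuous. Near $s=0$ the middle piece is $s$ times a smooth positive function, so the kink there is convex.

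We first check the remaining conditions at the limiting values $(\gamma,\alpha)=(1/3,1)$ in case (a) and $(\gamma,\alpha)=(1,1/4)$ in case (b).

The kink at $s=5/3$ is convex if $\omega(5/3)>2/(3\lambda)$. This reads $130/63>2$ in case (a), and $145/54>8/3$ in case (b).

For $s>5/3$ we have $A_2=A_1=0$ and
$$\xi^2A_0=\alpha(\alpha+1)\xi^2+2\alpha\lambda|\xi|-\lambda(1-\lambda).$$
This increases in $|\xi|$. At $|\xi|=2\gamma/3$ it equals $2/81$ in case (a), and $5/144$ in case (b).

For $0<s\le5/3$ we have $w_1=1/(\gamma\omega)$ and $w_2=(1-\omega')w_1^2$. Substitution gives
$$\text{(a)}\quad \omega D=\tfrac2{63}P_1,\quad \omega^3\Delta=\tfrac{4s}{441}P_2;\qquad\qquad \text{(b)}\quad \omega D=\tfrac s{32}P_3,\quad \omega^3\Delta=\tfrac{s^2}{320}P_4,$$
where
$$\begin{aligned}
P_1&=42-14s-20s^2+7s^3+s^4, & P_2&=63+189s-2s^2-54s^3-3s^4+s^5/7,\\
P_3&=64-64s+10s^2+2s^3+s^4, & P_4&=64-172s+164s^2-40s^3-2s^4-s^5.
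\end{aligned}$$
All four polynomials are positive on $[0,5/3]$:

- $P_1'$ is convex and negative at both endpoints, and $P_1(5/3)=262/81$.
- $P_2\ge63$, because $2s+54s^2+3s^3<189$.
- $P_3$ is convex, with $P_3(8/5)>1.9$ and $P_3'(8/5)=-0.256$.
- $P_4\ge64-172s+164s^2-47s^3$. On $[0,1]$ this is at least $64-172s+117s^2$, whose discriminant is negative. At $s=1+r$ with $0\le r\le2/3$, it equals $9+15r+23r^2-47r^3\ge9$.

**Perturbation.** In case (a), $\omega D$ and $\omega^3\Delta/s$ are polynomials in $s$ whose coefficients are continuous in $(\gamma,\alpha)$. In case (b), with $\gamma=1$ fixed, the same is true of $\omega D/s$ and $\omega^3\Delta/s^2$. These polynomials are positive on the compact interval $[0,5/3]$, and the two conditions at $s=5/3$ are strict.

Hence all the conditions persist when $\gamma$ and $\alpha$ are slightly decreased in case (a), and when $\alpha$ is slightly decreased in case (b). ∎

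## 7. Future research

The threshold $\gamma_n$ is proved to be exact for symmetric equilibria. For two players and the reward $y^\gamma$, we have not excluded asymmetric proper equilibria in the short range $\gamma_2<\gamma<1/3$.

Our existence result uses a common starting point, which must be negative when $f$ is bounded. Other starting points, and rewards that are not concave, remain to be treated. It would also be interesting to describe the full set of equilibrium payoffs, of which Part I exhibits a half-line when $f$ is unbounded.
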